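# Causal Sampling of Convex Hulls of Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lew, Bonalli, and Pavone showed that $O(\eta^{-(n-1)/2})$ trajectories, integrated forward in time, give the convex hull of a reachable set in $\mathbb R^n$ to accuracy $\eta$, provided that the disturbances act in all directions and range over a positively curved set. We determine how far this result extends. We consider all *causal samplers*, which choose disturbances using only the past dynamics and return the convex hull of the resulting trajectories. We take the worst case over disturbance-affine systems with uniformly $C^{1,1}$ time-varying dynamics and convex initial sets. For every compact convex disturbance set, the number of trajectories needed is then $\eta^{-(n-1)/2}e^{\Theta(\kappa)}$ up to constant factors. Here $\kappa=\max\{1,\omega/\sqrt\eta\}$, and $\omega$ is the largest diameter of a cap of depth $\eta$ of the disturbance set. Thus, the known rate is attainable exactly for strongly convex sets. For boxes, and for fewer disturbances than states, the best accuracy from $M$ samples is of order $1/\log^2M$.

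## I. Introduction

Simulating trajectories and taking their convex hull is one of the simplest ways to estimate where a disturbed system can go. The estimate is useful for verification and robust control only if a moderate number of trajectories makes it accurate.

We study this number for the systems

$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t),\qquad t\in[0,1],\tag{1}$$

where $x(t)\in\mathbb R^n$, $n\ge2$, $x(0)\in\mathcal X_0$, and $w$ is measurable with values in $\mathcal W\subset\mathbb R^n$. The reachable set $\mathcal X_t$ collects all the resulting states $x(t)$, and $\mathrm H(\mathcal X_t)$ is its convex hull.

Lew, Bonalli, and Pavone [1] assume that $g$ is invertible, that $\partial\mathcal W$ is an ovaloid (a smooth hypersurface of positive curvature), and that $\mathcal X_0$ is a point or is bounded by an ovaloid. They prove that $\mathrm H(\mathcal X_t)$ is generated by the solutions of one ordinary differential equation (ODE) with initial conditions on the sphere. For smooth dynamics, $O(\eta^{-(n-1)/2})$ of these solutions give accuracy $\eta$. For rectangular $\mathcal W$ and rank-deficient $g$, they propose relaxations, but give no explicit rate in the number of samples.

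The method of [1] is *causal*: each trajectory is produced up to time $t$ without looking at the dynamics after $t$. It needs no backward pass and no optimization. Could a better relaxation, a better sampling law, or a different ODE retain this property and remain efficient for other disturbance sets?

Our main result answers this question for every compact convex $\mathcal W$. Let $\omega(\eta)$ be the largest diameter of a cap of $\mathcal W$ of depth $\eta$, and let $\kappa(\eta)=\max\{1,\omega(\eta)/\sqrt\eta\}$. Let $M^*(\eta)$ be the number of causal trajectories needed for accuracy $\eta$, in the worst case over the systems in Assumptions 1 and 2. For small $\eta$, we show that

$$c\,\eta^{-\frac{n-1}2}e^{c\kappa(\eta)}\ \le\ M^*(\eta)\ \le\ C\,\eta^{-\frac{n-1}2}e^{C\kappa(\eta)},\tag{2}$$

with constants independent of $\mathcal W$ and $\eta$. In this worst-case sense:

- The rate of [1] is attainable if and only if $\mathcal W$ is strongly convex. Neither smoothness of $\partial\mathcal W$ nor curvature of $\partial\mathcal X_0$ is needed.
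- For boxes and for lower-dimensional sets other than points, the best accuracy from $M$ samples is of order $(\log M)^{-2}$. For $\lambda$-norm balls with $2<\lambda<\infty$, it is of order $(\log M)^{-2\lambda/(\lambda-2)}$.
- For dynamics that are $C^3$ in $x$, the relaxation of [1] for rank-deficient $g$ attains the optimal order $(\log M)^{-2}$ when suitably tuned.

We also show that if $\partial\mathcal W$ contains a segment, then no causal Hölder family with finitely many parameters generates the hull for all $C^\infty$ systems.

*Outline.* Section II discusses earlier work and Section III collects geometric preliminaries. Section IV states the two bounds in (2), which are proved in Sections V and VI. Section VII treats $C^\infty$ dynamics. Section VIII applies the results to the schemes of [1], and Section IX concludes. The appendix proves the preliminary results.

## II. Related work

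*1) Sampling-based reachability.* Convex hulls of sampled trajectories are analyzed in [2]–[4], and [1] reduces the sample space to a sphere. These works give upper bounds. The closest lower bounds that we know are those of Liu, Tabbara, Sibai, and Mallada [5], [6]. They are polynomial in $1/\eta$ and concern undisturbed systems observed through independent endpoints. Methods that use the model lie outside their scope [6, Remark 3]. Our samplers know $\mathcal X_0$, $\mathcal W$, and all past dynamics, and the obstruction comes from the disturbances. The factor $\eta^{-(n-1)/2}$ in (2) is the classical rate of polytope approximation [7]. The new content is the factor $e^{\Theta(\kappa)}$.

*2) Geometry and optimal control.* Smoothing the control set is a standard aid to shooting [8], and singular arcs are known to call for special shooting methods [9]. Our upper bound controls the sensitivity of shooting with no assumption on the arc structure. It adapts an argument for geodesic flows without conjugate points, in which one bounds a Riccati solution and integrates the trace of its equation [10], [11]. We also use Schneider's regularization of support functions [12, Sec. 3.4] and Dudley's parametrization of a convex boundary by projection from a sphere [7].

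*3) Online computation.* Running $M$ causal rules and keeping the best one amounts to online computation with $\log_2M$ bits of advice [13]. Our lower bounds embed the string guessing problem [13], [14] in (1). Curvature of the decision set is also known to improve regret in online linear prediction [15].

## III. Notations and preliminary results

*1) Notations.* We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for closed balls, $\mathcal S^{n-1}$ for the unit sphere, and $d_H$ for the Hausdorff distance. The relation $\asymp$ means equality up to constant factors. For a compact convex set $\mathcal C$, $\Pi_{\mathcal C}$ is the nearest-point projection and $\sigma_{\mathcal C}(u)=\max_{x\in\mathcal C}u^\top x$ is the support function. Where $\sigma_{\mathcal C}$ is differentiable, $\nabla\sigma_{\mathcal C}(u)$ is the unique maximizer.

*2) Caps.* For $d\in\mathcal S^{n-1}$ and $\eta>0$, define

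$$\mathrm{Cap}(d,\eta)=\{w\in\mathcal W:\ d^\top w\ge\sigma_{\mathcal W}(d)-\eta\},$$

$$\omega(\eta)=\max_{d}\operatorname{diam}\mathrm{Cap}(d,\eta),\qquad \kappa(\eta)=\max\{1,\omega(\eta)/\sqrt\eta\}.$$

The maximum is attained by compactness. Since $\omega$ is nondecreasing,

$$\kappa(\eta/s)\le\sqrt s\,\kappa(\eta)\quad\text{for all }s\ge1.\tag{3}$$

The set $\mathcal W$ is *strongly convex* if there is $r_0>0$ such that $\mathcal W\subseteq B(w_d-r_0d,r_0)$ whenever $d\in\mathcal S^{n-1}$ and $w_d$ maximizes $d^\top w$ over $\mathcal W$. Equivalently,

$$\|w-w_d\|^2\le2r_0\,d^\top(w_d-w)\quad\text{for all }w\in\mathcal W.\tag{4}$$

Sets bounded by ovaloids are strongly convex. So are intersections of balls of a common radius, which may have corners.

**Example 1 (Caps of common sets).** The following estimates hold for $\eta\le1$, see Appendix B. For the ellipsoid, the constants do not depend on $\epsilon$.

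| $\mathcal W$ | order of $\kappa(\eta)$ |
|---|---|
| strongly convex | $1$ |
| ellipsoid with extreme semi-axes $1$ and $\epsilon\le 1$ | $\max\{\eta,\epsilon\}^{-1/2}$ |
| $\lambda$-norm ball, $2<\lambda<\infty$ | $\eta^{1/\lambda-1/2}$ |
| $\partial\mathcal W$ contains a segment | $\eta^{-1/2}$ |

Segments are understood to have positive length. The last row includes all polytopes and all lower-dimensional sets, except points.

*3) Smoothing.* In the next two lemmas, $\mathcal W\subseteq B(0,1)$ is nonempty, compact, and convex, $0<\eta\le1/4$, and $\kappa=\kappa(\eta)$. The proofs are in Appendix A.

**Lemma 1 (Smoothing at scale $\eta$).** *There is a compact convex set $\widetilde{\mathcal W}$ with*

$$\mathcal W+B(0,\eta)\subseteq\widetilde{\mathcal W}\subseteq\mathcal W+B(0,2\eta)$$

*whose support function $\tilde\sigma$ is smooth on $\mathbb R^n\setminus\{0\}$ and satisfies, on $\mathcal S^{n-1}$,*

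$$\|\nabla^2\tilde\sigma\|\le K_0\kappa^2,\qquad\|\nabla^3\tilde\sigma\|\le K_0\kappa^3/\sqrt\eta .$$

*The constant $K_0\ge3$ depends only on $n$.*

**Lemma 2 (Leaving a cap has a quadratic cost).** *Let $K_1=\sqrt{8K_0}$. For all $d\in\mathcal S^{n-1}$, $\bar w\in\mathrm{Cap}(d,\eta)$, and $w\in\mathcal W+B(0,\eta)$,*

$$d^\top(w-\bar w)\le6\eta-\frac{\|w-\bar w\|^2}{K_1^2\kappa^2}.$$

## IV. The causal sample complexity of $\mathrm H(\mathcal X_t)$

Fix a constant $L\ge2$. We make two assumptions.

**Assumption 1 (Uniformly $C^{1,1}$ dynamics).** The maps $f$ and $g$ are measurable in $t$ and differentiable in $x$. The maps $f,g,\nabla f,\nabla g$ are bounded by $L$, and $\nabla f,\nabla g$ are $L$-Lipschitz in $x$. The matrix $g(t,x)\in\mathbb R^{n\times n}$ is invertible, with $\|g^{-1}\|\le L$.

**Assumption 2 (Convex uncertainty sets).** $\mathcal W$ and $\mathcal X_0$ are nonempty compact convex subsets of $B(0,1)$.

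We regard $\mathcal W$ as given and denote by $\Sigma$ the class of all triples $(f,g,\mathcal X_0)$ satisfying these assumptions. The set $\mathcal W$ may have empty interior. A system with $m<n$ disturbances is therefore covered whenever its disturbance matrix can be completed to a matrix satisfying Assumption 1, as in [1, Sec. X]. One takes $\mathcal W\subset\mathbb R^m\times\{0\}$.

**Definition 1 (Causal sampler).** A deterministic causal sampler with $M$ samples and slack $s\ge0$ assigns to each system solutions $x^1,\dots,x^M$ of (1), with initial states in $\mathcal X_0+B(0,s)$ and disturbances in $\mathcal W+B(0,s)$. If two systems have the same $\mathcal X_0$ and the same $(f,g)$ on $[0,t]\times\mathbb R^n$, then each $x^i$ must be the same on $[0,t]$ for both.

A randomized sampler is a deterministic one drawn at random, independently of the system. A sampler is *$\eta$-accurate* if, for each system in $\Sigma$, with probability at least $1/2$,

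$$\mathcal X_1\subseteq\mathrm H(\{x^i(1)\}_{i=1}^M)+B(0,\eta).\tag{5}$$

A sampler may use unlimited computation and arbitrary feedback, and may be designed for $\mathcal W$ and $\eta$. Algorithm 1 of [1] is a causal sampler for any directions chosen in advance, and so is random sampling of disturbances. The slack accommodates relaxations of $\mathcal W$ and $\mathcal X_0$. We let $M^*(\eta)$ be the least number of samples of an $\eta$-accurate randomized sampler with slack $\eta$.

**Theorem 1 (Lower bound).** *There are $c,\eta_0>0$, depending only on $n$, such that for every $\mathcal W$ satisfying Assumption 2 and every $0<\eta\le\eta_0$,*

$$M^*(\eta)\ge c\,\eta^{-(n-1)/2}e^{c\kappa(\eta)}.$$

*The bound holds even for samplers that are only defined and accurate on systems where $g=I_n$, $\mathcal X_0$ is an ellipsoid, and $f$ is piecewise constant in $t$ and analytic in $x$. With $\mathcal X_0=\{0\}$ in place of the ellipsoid, at least $ce^{c\kappa(\eta)}$ samples are needed.*

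To match this bound, we use the extremal ODE of [1], written with the support function $\sigma$ of the disturbance set:

$$\dot x=f+gw,\qquad\dot p=-(\nabla f+\nabla g\,w)^\top p,\qquad w=\nabla\sigma(g^\top p).\tag{6}$$

**Algorithm 1 (Smoothed extremal sampling).** The inputs are $\eta,\delta>0$.

1. Form $\widetilde{\mathcal W}$ from Lemma 1. Form $\tilde f,\tilde g$ by convolving $f,g$ in $x$ with a fixed even mollifier scaled to radius $\sqrt\eta$.
2. For each $v$ in a $(\delta/2)$-cover of $\mathcal S^{n-1}$, integrate (6) for $(\tilde f,\tilde g,\widetilde{\mathcal W})$ from $x(0)=\Pi_{\mathcal X_0}(2v)$ and $p(0)=2v-x(0)$.
3. For each resulting disturbance $w$, return the solution of (1) from the same $x(0)$ with disturbance $\Pi_{\mathcal W}(w(t))$.

This is a deterministic causal sampler with zero slack.

**Theorem 2 (Upper bound).** *There are $C,\eta_1>0$, depending only on $n$ and $L$, with the following property. For every $\mathcal W$ satisfying Assumption 2 and every $0<\eta\le\eta_1$, Algorithm 1 with suitable inputs uses*

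$$M\le C\,\eta^{-(n-1)/2}e^{C\kappa(\eta)}$$

*samples and satisfies $d_H\big(\mathrm H(\mathcal X_t),\mathrm H(\{x^i(t)\}_{i=1}^M)\big)\le\eta$ for all systems in $\Sigma$ and all $t\in[0,1]$.*

**Corollary 1 (When efficient causal sampling is possible).** *Let $\mathcal W$ satisfy Assumption 2. As $\eta\to0$, $M^*(\eta)=O(\eta^{-(n-1)/2})$ if and only if $\mathcal W$ is strongly convex. Moreover, $M^*(\eta)$ is bounded by a polynomial in $1/\eta$ if and only if $\kappa(\eta)=O(\log(1/\eta))$.*

*Proof.* By (2), it suffices to show that $\kappa$ is bounded exactly when (4) holds. Inequality (4) gives $\omega(\eta)\le2\sqrt{2r_0\eta}$. Conversely, if $\kappa$ is bounded near $0$, then $\kappa\le k$ on $(0,\infty)$ for some $k$, because $\omega\le2$. Hence $\|w-w_d\|\le k\sqrt\eta$ for every $\eta>d^\top(w_d-w)$, which gives (4). ∎

## V. Proof of Theorem 1

We build systems in which a trajectory advances far in a direction $d$ only if it visits a sequence of targets. A trajectory that knows the targets can travel between them slowly, using disturbances from one cap. A causal trajectory learns each target too late and pays for each wrong guess.

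### A. A family of tracking problems

Write $\omega=\omega(\eta)$ and $\kappa=\kappa(\eta)$. Choose $d\in\mathcal S^{n-1}$ and $a,b\in\mathrm{Cap}(d,\eta)$ with $\|a-b\|=\omega$. Let $\bar w=(a+b)/2$ and $P=I_n-dd^\top$. We use the coordinates $y=Px$ and $z=d^\top x$. Set

$$\tau=\frac1{K_1\kappa},\qquad h=2^{20}K_1^2\tau,\qquad N=\Big\lfloor\frac1{2h}\Big\rfloor,\qquad r=16\sqrt{\eta/\tau}.$$

Then $\tau\le1/4$. Since $\kappa\le2/\sqrt\eta$, we can choose $\eta_0\le1/4$ so that $r\le1$. Define the disjoint time windows

$$I_k=[t_k,t_k+\tau)\subset(0,1],\qquad t_k=\tfrac12+kh-\tau,\qquad k=0,\dots,N.$$

Let $\mathcal Z$ be a maximal $2r$-separated subset of the unit ball of $d^\perp$. Comparing volumes gives $|\mathcal Z|\ge(2r)^{-(n-1)}$. The first target is a point $\gamma_0\in\mathcal Z$.

If $N\ge1$, then $\kappa>1$, so $\omega=\kappa\sqrt\eta\ge2\eta$ and $\|P(a-b)\|\ge\omega-\eta\ge\omega/2$. In this case, the other targets are

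$$\gamma_k=\gamma_0+\beta_k\ell u,\qquad u=\frac{P(a-b)}{\|P(a-b)\|},\qquad\ell=\frac{\omega h}{16}\le1,$$

with signs $\beta_1,\dots,\beta_N\in\{-1,1\}$.

Let $\Psi(y)=1-e^{-\|y\|^2/2}$. Take $g=I_n$, $\mathcal X_0=\{x:\|y\|^2+z^2/\eta^2\le1\}$, and

$$f(t,x)=-\bar w-\sum_{k=0}^N\mathbf 1_{I_k}(t)\,\Psi(y-\gamma_k)\,d.$$

The function $\Psi$ and its first two derivatives are bounded by $1$, so these systems belong to $\Sigma$. Their dynamics are

$$\dot y=P(w-\bar w),\qquad\dot z=d^\top(w-\bar w)-\sum_k\mathbf 1_{I_k}(t)\,\Psi(y-\gamma_k).\tag{7}$$

### B. The cost of missing a target

For a trajectory of (7), define

$$J_k=\int_{I_k}\big(\Psi(y-\gamma_k)+\tau^2\|\dot y\|^2\big)\,\mathrm dt.$$

**Lemma 3 (Accuracy requires tracking).**

*(i) If a sampler with slack $\eta$ satisfies (5), then one of its trajectories has $\sum_kJ_k\le10\eta$.*

*(ii) If $0<s\le1$ and $\|y(t_k)-\gamma_k\|\ge s$, then $J_k\ge s^2\tau/16$.*

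*Proof.* (i) We first exhibit a good trajectory. Start at $x(0)=\gamma_0$, and use $w=\bar w$ except between consecutive windows. Disturbances in the segment $[a,b]$ move $y$ along $\pm u$ at any speed up to $\omega/4$. Consecutive windows are at least $h/2$ apart, which allows a displacement of $\omega h/8=2\ell$. Thus, we can arrange that $y=\gamma_k$ throughout each $I_k$. Since $[a,b]\subseteq\mathrm{Cap}(d,\eta)$, this trajectory has $\dot z\ge-\eta$, and so $z(1)\ge-\eta$.

By (5), some sampled trajectory has $z(1)\ge-2\eta$. It starts with $z(0)\le2\eta$, so (7) and Lemma 2 give $z(1)\le8\eta-\sum_kJ_k$. This proves (i).

(ii) If $\|y-\gamma_k\|\ge s/2$ throughout $I_k$, then $\Psi(y-\gamma_k)\ge1-e^{-s^2/8}\ge s^2/16$ on $I_k$. Otherwise, $y$ moves by at least $s/2$ within $I_k$, and the Cauchy–Schwarz inequality gives $\tau^2\int_{I_k}\|\dot y\|^2\ge s^2\tau/4$. ∎

### C. Concluding the proof of Theorem 1

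Draw $\gamma_0,\beta_1,\dots,\beta_N$ independently and uniformly. Fix one trajectory of a deterministic causal sampler, and call it *successful* if $\sum_kJ_k\le10\eta$.

By causality and continuity, $y(t_0)$ does not depend on the targets. At most one point of $\mathcal Z$ lies at distance less than $r$ from $y(t_0)$. For any other $\gamma_0$, Lemma 3 gives $J_0\ge r^2\tau/16=16\eta$. Success thus requires an event that depends only on $\gamma_0$ and has probability at most $(2r)^{n-1}$.

Suppose that $N\ge1$, and condition on $\gamma_0$. Let $\hat\beta_k$ be the sign of $u^\top(y(t_k)-\gamma_0)$, with the sign of zero taken to be $1$. By causality, $\hat\beta_k$ is a function of $\beta_1,\dots,\beta_{k-1}$. Therefore, the events $\{\hat\beta_k\ne\beta_k\}$ are independent and have probability $1/2$. Each of them implies $\|y(t_k)-\gamma_k\|\ge\ell$. If at least $N/4$ of them occur, then Lemma 3 and $Nh\ge1/4$ give

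$$\sum_kJ_k\ge\frac N4\cdot\frac{\ell^2\tau}{16}=\frac{(Nh)\,\kappa^2\eta\,h\tau}{2^{14}}=64\,(Nh)\,\eta\ge16\eta.$$

By Hoeffding's inequality, fewer than $N/4$ occur with probability at most $e^{-N/8}$. Hence, for every $N\ge0$, the trajectory is successful with probability at most $(2r)^{n-1}e^{-N/8}$.

Now take a union bound over the $M$ trajectories and average over the randomness of the sampler. By Lemma 3, an $\eta$-accurate sampler satisfies

$$\frac12\le M\,32^{n-1}(K_1\kappa\eta)^{(n-1)/2}e^{-N/8},\qquad\text{where } N\ge\frac{\kappa}{2^{21}K_1}-1.$$

Absorbing the power of $\kappa$ into the exponential gives the first bound. For $\mathcal X_0=\{0\}$, fix $\gamma_0=0$. The same argument gives $1/2\le Me^{-N/8}$. ∎

## VI. Proof of Theorem 2

The vector field in (6) has a Lipschitz constant of order $\kappa^2$, so Grönwall's inequality only bounds its sensitivity by $e^{C\kappa^2}$. We improve this to $e^{C\kappa}$ along the extremals that reach the boundary of the convex hull.

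### A. Regular systems and optimal extremals

Let $\kappa\ge1$ and $0<\eta\le1$. We call a system with compact convex uncertainty sets *$(\kappa,\eta)$-regular*, with constant $L'$, if:

- $f,g$ are measurable in $t$ and $C^3$ in $x$. Their $x$-derivatives of orders $0,1,2$ and the inverse $g^{-1}$ are bounded by $L'$. Their third $x$-derivatives are bounded by $L'/\sqrt\eta$.
- The disturbance set lies in $B(0,L')$. Its support function $\sigma$ is $C^3$ away from $0$, with $\|\nabla^2\sigma\|\le L'\kappa^2$ and $\|\nabla^3\sigma\|\le L'\kappa^3/\sqrt\eta$ on $\mathcal S^{n-1}$.

In Sections VI-A to VI-C, the system is regular, and $C$ denotes constants that depend only on $n$ and $L'$.

Fix $\bar t\in[0,1]$ and $d\in\mathcal S^{n-1}$. By Filippov's theorem, some trajectory $x_*$, with disturbance $w_*$, maximizes $d^\top x(\bar t)$. By the Pontryagin Maximum Principle for a free endpoint [16], there is an adjoint $p_*$ such that $(x_*,p_*)$ solves (6) on $[0,\bar t]$, $p_*(\bar t)$ is a positive multiple of $d$, and $p_*(0)$ is an outward normal to $\mathcal X_0$ at $x_*(0)$.

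The adjoint may be rescaled by any positive factor, and we assume that $1\le\|p_*(0)\|\le3$. Then $\|p_*\|$ and $\|g^\top p_*\|$ stay in $[1/C,C]$.

The linearization of (6) along $(x_*,p_*)$ is

$$\begin{aligned}\dot\xi&=A\xi+gR\,(g^\top\pi+S\xi),\\ \dot\pi&=-A^\top\pi-Q\xi-S^\top R\,(g^\top\pi+S\xi).\end{aligned}\tag{8}$$

Here,

$$A=\nabla f+\nabla g\,w_*,\quad S=\nabla_x(g^\top p_*),\quad Q=\nabla_x^2\big[p_*^\top(f+gw_*)\big],\quad R=\nabla^2\sigma(g^\top p_*),$$

with $p_*$ and $w_*$ held fixed in the $x$-derivatives. The matrices $A,S,Q$ are bounded by $C$. The matrix $R$ is positive semidefinite with $\|R\|\le C\kappa^2$, and $Rg^\top p_*=0$ by homogeneity of $\sigma$.

**Lemma 4 (Optimality gives a one-sided bound).** *Every solution of (8) with $\xi(0)=0$ satisfies $\pi(t)^\top\xi(t)\ge-C_1\|\xi(t)\|^2$ on $[0,\bar t]$, where $C_1$ depends only on $n$ and $L'$.*

*Proof.* Fix $t$, and let $\psi$ be the flow of (1) from time $t$ to time $\bar t$ under $w_*$. Its second derivatives are bounded by $C$, and $\nabla\psi(x_*(t))^\top p_*(\bar t)=p_*(t)$. For $y\in\mathcal X_t$, we have $\psi(y)\in\mathcal X_{\bar t}$, so optimality gives

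$$0\ge p_*(\bar t)^\top\big(\psi(y)-\psi(x_*(t))\big)\ge p_*(t)^\top(y-x_*(t))-C\|y-x_*(t)\|^2.\tag{9}$$

For small $s$, let $(x_s,p_s)$ solve (6) from $(x_*(0),p_*(0)+s\pi(0))$. This family is $C^1$ in $s$, with derivative $(\xi,\pi)$ at $s=0$.

The first equation of (8) and $Rg^\top p_*=0$ show that $p_*^\top\xi$ is constant in time. The same computation along $(x_s,p_s)$ shows that $p_s^\top\partial_sx_s$ is constant in time, and hence zero. Therefore, at time $t$,

$$p_*^\top(x_s-x_*)=\int_0^s(p_*-p_{s'})^\top\partial_{s'}x_{s'}\,\mathrm ds'=-\frac{s^2}2\,\pi^\top\xi+o(s^2).$$

Insert $y=x_s(t)\in\mathcal X_t$ into (9), divide by $s^2$, and let $s\to0$. ∎

### B. Bounding the linearized flow

**Lemma 5 (Sensitivity of optimal extremals).** *The transition matrix of (8) satisfies $\|\Phi(t,s)\|\le e^{C\kappa}$ for all $0\le s\le t\le\bar t$.*

*Proof.* First, we change variables. Let $\mu=C_1+1$ and $q=\pi+\mu\xi$. Then $(\xi,q)$ solves (8) with $S$ and $Q$ replaced by the bounded matrices

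$$S_1=S-\mu g^\top,\qquad Q_1=Q-\mu(A+A^\top).$$

By Lemma 4, solutions with $\xi(0)=0$ satisfy $q^\top\xi\ge\|\xi\|^2$, and hence $\|\xi\|\le\|q\|$. In particular, such a solution vanishes identically if $q$ vanishes at one time. The $n$-dimensional space of these solutions is therefore a graph $\xi=Y(t)q$, where $Y$ is absolutely continuous, $Y(0)=0$, and $\|Y\|\le1$. For two such solutions, $\xi_1^\top q_2-\xi_2^\top q_1$ is constant and initially zero. Thus, $Y$ is symmetric.

Second, we derive an integral estimate. Let $\Gamma=g^\top+S_1Y$. Differentiating $\xi=Yq$ gives the Riccati equation

$$\dot Y=AY+YA^\top+YQ_1Y+\Gamma^\top R\,\Gamma.\tag{10}$$

The first three terms on the right are bounded by $C$. Taking traces and integrating yields

$$\int_0^{\bar t}\operatorname{tr}(\Gamma^\top R\,\Gamma)\,\mathrm dt\le\operatorname{tr}Y(\bar t)+C\le C.$$

Since $\|R\Gamma\|\le\|R\|^{1/2}\big(\operatorname{tr}\Gamma^\top R\,\Gamma\big)^{1/2}$, the Cauchy–Schwarz inequality gives

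$$\int_0^{\bar t}\|R\Gamma\|\,\mathrm dt\le C\kappa.\tag{11}$$

Third, we consider an arbitrary solution of (8). Let $\nu=\xi-Yq$ and $E=A+YQ_1+\Gamma^\top RS_1$. Using (10), we obtain the triangular system

$$\dot\nu=E\nu,\qquad\dot q=-E^\top q-(Q_1+S_1^\top RS_1)\,\nu.$$

By (11), $\int\|E\|\le C\kappa$. Applying Grönwall's inequality to the two equations in turn gives

$$\|\nu(t)\|\le e^{C\kappa}\|\nu(s)\|,\qquad\|q(t)\|\le e^{C\kappa}\big(\|q(s)\|+C\kappa^2e^{C\kappa}\|\nu(s)\|\big).$$

The change of variables $(\xi,\pi)\mapsto(\nu,q)$ and its inverse are bounded by $C$. As $\kappa\ge1$, all remaining factors can be absorbed into $e^{C\kappa}$. ∎

### C. Nearby extremals are nearly optimal

**Lemma 6 (Required precision).** *There is $C_2$, depending only on $n$ and $L'$, with the following property. Let $(x,p)$ solve (6), where $x(0)\in\mathcal X_0$ and $p(0)$ is an outward normal to $\mathcal X_0$ at $x(0)$. If*

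$$\|(x,p)(0)-(x_*,p_*)(0)\|\le\delta:=\sqrt\eta\,e^{-C_2\kappa},$$

*then $d^\top x(\bar t)\ge d^\top x_*(\bar t)-\eta$.*

*Proof.* Let $\Delta=(x,p)-(x_*,p_*)$, and let $G=e^{C\kappa}$ be the bound in Lemma 5. In a tube of radius $1/C$ around $(x_*,p_*)$, the vector $g^\top p$ stays bounded away from zero. In this tube, the second derivatives of the vector field (6) are bounded by $\Lambda=C\kappa^3/\sqrt\eta$, and $(x,p)\mapsto w$ is $C\kappa^2$-Lipschitz.

Choose $C_2$ so large that $2G\delta$ is less than the tube radius and $4G^2\Lambda\delta<1$. As long as $\|\Delta\|\le2G\delta$, variation of constants gives

$$\|\Delta(t)\|\le G\delta+G\Lambda(2G\delta)^2<2G\delta.$$

By continuity, $\|\Delta\|\le2G\delta$ on all of $[0,\bar t]$.

Let $m=p_*^\top(x-x_*)$. By the adjoint equation and Taylor's theorem,

$$\dot m\ge p_*^\top g(t,x)(w-w_*)-C\|x-x_*\|^2.$$

The definition of $w$ gives $p^\top g(t,x)(w-w_*)\ge0$. Subtracting this term, we obtain

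$$\dot m\ge-C\|p-p_*\|\,\|w-w_*\|-C\|x-x_*\|^2\ge-C\kappa^2\|\Delta\|^2.$$

Similarly, $p(0)^\top(x(0)-x_*(0))\ge0$ implies $m(0)\ge-\delta^2$. Hence $d^\top(x(\bar t)-x_*(\bar t))\ge-C\kappa^2G^2\delta^2$, which is at least $-\eta$ for $C_2$ large enough. ∎

### D. Concluding the proof of Theorem 2

Run Algorithm 1 with $\delta$ from Lemma 6, for $\kappa=\kappa(\eta)$. The mollifier is even and $f,g$ are $C^{1,1}$, so $\tilde f,\tilde g$ are uniformly within $C\eta$ of $f,g$. Their derivatives up to order two are bounded by $C$, and their third derivatives by $C/\sqrt\eta$. For small $\eta$, we also have $\|\tilde g^{-1}\|\le2L$. By Lemma 1, the smoothed system is $(\kappa,\eta)$-regular, with a constant depending only on $n$ and $L$.

Fix $\bar t$ and $d$, and let $(x_*,p_*)$ be an optimal extremal of the smoothed system. Scale $p_*$ so that $x_*(0)+p_*(0)=2v_*$ with $v_*\in\mathcal S^{n-1}$. Then $1\le\|p_*(0)\|\le3$ and $x_*(0)=\Pi_{\mathcal X_0}(2v_*)$.

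Projections onto convex sets are firmly nonexpansive, so the map $v\mapsto(x(0),p(0))$ in Algorithm 1 is $2$-Lipschitz. Lemma 6 therefore applies to a sampled direction within $\delta/2$ of $v_*$. Denote the corresponding smoothed trajectory by $\tilde x^i$.

By Grönwall's inequality, every trajectory of (1) is within $C\eta$ of the smoothed trajectory with the same initial state and disturbance. Projection onto $\mathcal W$ moves points of $\widetilde{\mathcal W}$ by at most $2\eta$, so the returned trajectory $x^i$ is also within $C\eta$ of $\tilde x^i$. Thus,

$$\max_{x\in\mathcal X_{\bar t}}d^\top x\le d^\top x_*(\bar t)+C\eta\le d^\top x^i(\bar t)+C_3\eta$$

for some $C_3\ge1$. All returned states are reachable and $d$ is arbitrary, so the Hausdorff error is at most $C_3\eta$.

The cover can be chosen with at most $C\delta^{-(n-1)}$ points. Replacing $\eta$ by $\eta/C_3$ and using (3) completes the proof. ∎

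### E. Discussion and insights

The error bound in [1, Theorem 2] involves the Lipschitz constant $\bar L_t$ of the map $p(0)\mapsto x(t)$ over the whole sphere. The next example shows that this constant can be as large as $e^{c\kappa^2}$. Optimality is therefore essential in Lemma 5, and Theorem 2 cannot be obtained by estimating $\bar L_t$.

**Example 2 (A more sensitive extremal).** Let $n=2$, $f=0$, $\mathcal X_0=\{0\}$, and $\epsilon=1/(4j)$ for an integer $j\ge1$. Let $\mathcal W$ be the ellipse with $\sigma(u)=(u_1^2+\epsilon^2u_2^2)^{1/2}$, so that $\kappa^2\le8/\epsilon$. Take

$$g(t,x)=\begin{bmatrix}1&0\\ s(t)\sin x_1&1\end{bmatrix},$$

where $s$ takes the values $1,-1,1,\dots$ on consecutive intervals of length $2\epsilon$. Along the extremal with $p=(0,1)$, the linearization is

$$\dot\xi_1=(\pi_1+s\xi_1)/\epsilon,\qquad\dot\pi_1=-s(\pi_1+s\xi_1)/\epsilon.$$

Its transition matrix over one period is

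$$\begin{bmatrix}-1&2\\-2&3\end{bmatrix}\begin{bmatrix}3&2\\-2&-1\end{bmatrix}=-\begin{bmatrix}7&4\\12&7\end{bmatrix}.$$

There are $j$ periods, so $\bar L_1\ge4\cdot7^{j-1}\ge e^{c\kappa^2}$.

## VII. No finite-dimensional causal characterization for sets with flat faces

The hard systems of Theorem 1 depend on $\eta$ and are discontinuous in time. If $\partial\mathcal W$ contains a segment, then a single $C^\infty$ system already rules out all polynomial rates for a given method.

**Theorem 3 (Smooth dynamics).** *Let $\mathcal W$ satisfy Assumption 2, and suppose that $\partial\mathcal W$ contains a segment. For each $M$, fix a deterministic causal sampler with $M$ samples and zero slack, defined at least on the $C^\infty$ systems in $\Sigma$. Then there is a system in $\Sigma$ with $g=I_n$, $\mathcal X_0=\{0\}$, and $f\in C^\infty([0,1]\times\mathbb R^n)$ on which the errors $\mathcal E_M=d_H(\mathrm H(\mathcal X_1),\mathrm H(\{x^i(1)\}_{i=1}^M))$ satisfy*

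$$\limsup_{M\to\infty}M^\alpha\mathcal E_M=\infty\quad\text{for every }\alpha>0.$$

*Proof.* Let $[a,b]\subseteq\partial\mathcal W$, and let $d$ be an outward unit normal at $\bar w=(a+b)/2$. Then $d\perp(a-b)$. Set $v=\|a-b\|/2$, $y=(a-b)^\top x/(2v)$, and $z=d^\top x$.

For $j\ge1$, split the stage $[1-2^{1-j},1-2^{-j})$ into $2^j$ rounds of length $4^{-j}$. Let $\ell_j=4^{-j}v/8$. The *window* of a round is its final subinterval of length $\ell_j/4$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $\chi_{jk}$ be its affine reparametrization to the $k$th window of stage $j$. For signs $\beta_{jk}$, define

$$f(t,x)=-\bar w+c_0\sum_{j,k}4^{-j^2}\beta_{jk}\,\chi_{jk}(t)\cos(y/\ell_j)\,d.$$

On stage $j$, the derivatives of order $i$ of the sum are $O(4^{ij-j^2})$, which tends to zero for each fixed $i$. Thus, $f$ is $C^\infty$, and the system lies in $\Sigma$ for a small $c_0>0$ that does not depend on the signs.

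Using disturbances in $[a,b]$, one can move $y$ by up to $4\ell_j>\pi\ell_j$ before each window while keeping $d^\top(w-\bar w)=0$. Hence some trajectory has $\beta_{jk}\cos(y/\ell_j)=1$ on every window. It attains

$$z(1)=Z:=c_0\sum_{j,k}4^{-j^2}\int\chi_{jk}.$$

For a sampled trajectory, define its guess in a round as the sign of $\cos(y/\ell_j)$ at the start of the window, with the sign of zero taken to be $1$. Since $|\dot y|\le2$, a wrong guess forces $\beta_{jk}\cos(y/\ell_j)\le1/2$ throughout the window. We always have $d^\top(w-\bar w)\le0$. One wrong guess in stage $j$ therefore implies $z(1)\le Z-c\,4^{-j^2-j}$, with $c>0$ independent of $j$.

We now choose the signs stage by stage. Given the earlier stages, causality implies that each trajectory guesses exactly one of the $2^{2^j}$ sign sequences of stage $j$ without error. For $M_j=2^{2^j}-1$, we can thus choose a sequence on which all trajectories of the $M_j$-sample sampler make an error. Later stages do not affect these guesses. It follows that $\mathcal E_{M_j}\ge c\,4^{-j^2-j}$ for every $j$, and so $M_j^\alpha\mathcal E_{M_j}\to\infty$. ∎

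**Corollary 2 (No Hölder analogue of [1, Theorem 1]).** *Let $\mathcal W$ be as in Theorem 3 and let $\Theta\subset\mathbb R^k$ be bounded. There is no family $(x_\theta)_{\theta\in\Theta}$ of deterministic causal trajectories with zero slack such that, for every $C^\infty$ system in $\Sigma$, the map $\theta\mapsto x_\theta(1)$ is Hölder continuous and its image has convex hull $\mathrm H(\mathcal X_1)$. This holds even if the Hölder exponent and constant may depend on the system.*

*Proof.* Evaluate such a family on $M$-point covers of $\Theta$ of radius $O(M^{-1/k})$. On each smooth system, this gives $\mathcal E_M=O(M^{-\alpha})$ for some $\alpha>0$, contradicting Theorem 3. ∎

## VIII. Applications

### A. Fewer disturbances than states

For $m<n$ disturbances, [1, Sec. X] completes the disturbance matrix to an invertible matrix $\widehat g_1$ and scales the added columns by $\epsilon\in(0,1]$. It also extends the disturbance set to a set $\widehat{\mathcal W}\subset\mathbb R^n$ bounded by an ovaloid. The relaxed reachable hulls are within $C\epsilon$ of the true ones [1, Theorem 4].

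**Corollary 3 (Rate of the relaxation in [1]).** *In this setting, let $\mathcal X_0$ be a point or be bounded by an ovaloid. Assume that $f$ and $\widehat g_1$ are $C^3$ in $x$, with bounded $x$-derivatives of orders $0$ to $3$, and that $\widehat g_1^{-1}$ is bounded. There is $C$, independent of $\epsilon$, such that [1, Algorithm 1], applied to the relaxed system with an $e^{-C/\sqrt\epsilon}$-cover of the sphere, has error at most $C\epsilon$ at all times. Hence $M$ samples give error $O((\log M)^{-2})$ for a suitable $\epsilon\asymp(\log M)^{-2}$.*

*Proof.* Let $D_\epsilon=\operatorname{diag}(I_m,\epsilon I_{n-m})$. The relaxed system is (1) with $g=\widehat g_1$ and disturbance set $D_\epsilon\widehat{\mathcal W}$, whose support function is $\sigma_{\widehat{\mathcal W}}(D_\epsilon u)$. On the sphere, $\|D_\epsilon u\|\ge\epsilon$. By homogeneity, the second and third derivatives are $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The system is thus $(\epsilon^{-1/2},\epsilon)$-regular.

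The initial conditions in [1] are Lipschitz functions of the sampled direction, and $\sqrt\epsilon\ge e^{-1/\sqrt\epsilon}$. Lemma 6 therefore bounds the sampling error by $\epsilon$. Adding the relaxation error gives the claim. ∎

This scheme has slack $O(\epsilon)$. The hard systems in Section V have uniformly bounded third $x$-derivatives. By Theorem 1, no directions chosen in advance can make both $\epsilon$ and the worst-case error $o((\log M)^{-2})$, even when $\mathcal X_0$ is a point.

### B. Rectangular and ellipsoidal disturbance sets

In [1, Sec. VIII], boxes are approximated by $\lambda$-norm balls, whose boundaries are stated to be ovaloids in [1, Lemma 9]. For $\lambda>2$, this statement fails, because the curvature vanishes on the coordinate axes. The failure affects the sample complexity. By (2) and Example 1, each fixed $\lambda>2$ gives

$$\log M^*(\eta)\asymp\eta^{-(1/2-1/\lambda)},$$

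and the box itself gives $\log M^*(\eta)\asymp\eta^{-1/2}$. In contrast, Theorem 2 shows that a rectangular $\mathcal X_0$ causes no loss.

If $\mathcal W$ is an ellipsoid with extreme semi-axes $1$ and $\epsilon$, then the hard systems satisfy Assumptions 1–4 of [1]. For small $\eta\le\epsilon$, the best worst-case factor in front of $\eta^{-(n-1)/2}$ is $e^{\Theta(1/\sqrt\epsilon)}$, up to constants.

### C. Adaptive search in finite precision

Biased and adversarial sampling are suggested in [1, Sec. XII] as ways to save samples. Fix a relaxation with slack at most $\eta$, and suppose that initial directions are stored in a fixed format of $b$ bits. Integrating all $2^b$ directions is a causal sampler, and its hull contains the output of any adaptive search among them. Thus, if $\partial\mathcal W$ contains a segment, Theorem 1 shows that such a search needs $b=\Omega(\eta^{-1/2})$ bits per direction to be $\eta$-accurate.

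## IX. Conclusion

The worst-case number of causal trajectories needed to estimate a reachable convex hull is determined by the caps of the disturbance set, through (2). The rate of [1] extends to all strongly convex disturbance sets and to no other convex ones. When the boundary of the set contains a segment, no causal redesign with slack at most the target accuracy improves on the order $(\log M)^{-2}$.

These results have two main limitations. First, the lower bounds concern convex hulls of causal trajectories, and are not bounds on the running time of arbitrary algorithms. Methods that prune and branch trajectories, use backward passes, or search adaptively in exact arithmetic fall outside Definition 1. Grid methods, for example, have polynomial cost in $1/\eta$ in fixed dimension for Lipschitz dynamics [17]. Second, the lower bounds are worst-case statements that use time-varying dynamics, and a particular system may be much easier. We have not determined the best constant in the exponent of (2), or the exact rate under prescribed smoothness in time.

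## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\sigma=\sigma_{\mathcal W}$ and $\omega=\omega(\eta)$. Let $\theta=\sqrt\eta/\kappa$, so that $\theta\le1/2$ and $\theta\omega\le\eta$.

First, we show that $\sigma$ is nearly linear at scale $\theta$. Fix $d\in\mathcal S^{n-1}$ and a maximizer $w_d$. For $w\in\mathcal W$, let $D=d^\top(w_d-w)$. Then

$$\|w-w_d\|\le\omega\max\{1,D/\eta\}.$$

This is immediate if $D\le\eta$. Otherwise, it holds because $w_d+(\eta/D)(w-w_d)\in\mathrm{Cap}(d,\eta)$. For $\|v-d\|\le\theta$, we deduce that $v^\top(w-w_d)\le-D+\max\{\eta,D\}\le\eta$. Thus,

$$0\le\sigma(v)-v^\top w_d\le\eta\quad\text{for all }v\in B(d,\theta).\tag{12}$$

Second, let $\varphi$ be a smooth even probability density supported in $B(0,1)$, and define

$$\sigma_1(u)=\int\sigma(u+\theta\|u\|v)\,\varphi(v)\,\mathrm dv.$$

This function is positively homogeneous. It is also convex, because $(u,s)\mapsto\sigma(u+sv)+\sigma(u-sv)$ is convex and is nondecreasing in $s\ge0$. By (12) and the evenness of $\varphi$, we have $0\le\sigma_1-\sigma\le\eta$ on the sphere. Hence $\tilde\sigma(u)=\sigma_1(u)+\eta\|u\|$ is the support function of a set with the stated inclusions.

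Third, for $u\ne0$,

$$\sigma_1(u)-u^\top w_d=\int\big(\sigma(v)-v^\top w_d\big)\,(\theta\|u\|)^{-n}\varphi\Big(\frac{v-u}{\theta\|u\|}\Big)\,\mathrm dv.$$

The kernel is smooth in $u$. At $u=d$, its $k$th derivative is $O(\theta^{-n-k})$ and vanishes for $v\notin B(d,\theta)$. By (12), $\|\nabla^k\sigma_1(d)\|=O(\eta\theta^{-k})$ for $k=2,3$, with constants depending only on $n$. The term $\eta\|u\|$ satisfies the same bounds. Finally, $\eta\theta^{-2}=\kappa^2$ and $\eta\theta^{-3}=\kappa^3/\sqrt\eta$. ∎

*Proof of Lemma 2.* Let $\tilde w=\nabla\tilde\sigma(d)$ and $w\in\widetilde{\mathcal W}$. The Hessian of $\tilde\sigma$ is homogeneous of degree $-1$, so for $\|v\|\le1/2$,

$$(d+v)^\top w\le\tilde\sigma(d+v)\le(d+v)^\top\tilde w+K_0\kappa^2\|v\|^2.$$

Since $\|w-\tilde w\|\le3$, we may take $v=(w-\tilde w)/(2K_0\kappa^2)$. This gives

$$\|w-\tilde w\|^2\le4K_0\kappa^2\,d^\top(\tilde w-w).$$

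Apply this inequality to both $w$ and $\bar w$, and use $d^\top(\tilde w-\bar w)\le3\eta$:

$$\|w-\bar w\|^2\le8K_0\kappa^2\big(d^\top(\tilde w-w)+d^\top(\tilde w-\bar w)\big)\le K_1^2\kappa^2\big(6\eta-d^\top(w-\bar w)\big).\qquad\blacksquare$$

### B. Details on Example 1

*Strongly convex sets.* Inequality (4) gives $\omega(\eta)\le2\sqrt{2r_0\eta}$.

*Ellipsoids.* Write $\mathcal W=DB(0,1)$ with $D$ symmetric. Then $\mathrm{Cap}(d,\eta)$ is the image under $D$ of a cap of the unit ball of depth $\eta/\|Dd\|\le\eta/\epsilon$. Hence $\omega(\eta)\le\min\{2,2\sqrt{2\eta/\epsilon}\}$. If $d$ is the shortest axis, then the cap contains a chord of length $2\min\{1,\sqrt{\eta/\epsilon}\}$ parallel to the longest axis.

*$\lambda$-norm balls.* Rescaling changes only constants, so consider the unit $\lambda$-norm ball. One cap contains the two points $(1-\eta,\pm\eta^{1/\lambda},0,\dots,0)$. Conversely, if $a,b$ lie in a cap of depth $\eta$, then $\|(a+b)/2\|_\lambda\ge1-\eta$, because $\sigma_{\mathcal W}\ge1$ on the sphere. Clarkson's inequality $\|(a+b)/2\|_\lambda^\lambda+\|(a-b)/2\|_\lambda^\lambda\le1$ then gives $\|(a-b)/2\|_\lambda^\lambda\le\lambda\eta$. Thus, $\omega(\eta)\asymp\eta^{1/\lambda}$.

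*Boundary segments.* A segment in $\partial\mathcal W$ lies in any support hyperplane at its midpoint. Hence $\omega(\eta)$ lies between the length of the segment and $2$.
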